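# The Price of Low-Rank Updates: Tight Oracle Complexity and a Square-Root Rank Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Many memory-efficient optimizers change an $m\times n$ weight matrix, $m\ge n$, by a matrix of rank at most $r$ per step. We determine the cost of this restriction for randomized first-order methods with full gradients and unlimited memory. On convex quadratics with Hessian rank at most $k$ and condition number $\kappa$ above an absolute constant, relative accuracy $\varepsilon\le 1/2$ takes
$$\Theta\Big(\min\Big\{k,\ \Big\lceil \tfrac{\min\{n,\sqrt k\}}{r}\Big\rceil\sqrt\kappa\log\tfrac1\varepsilon\Big\}\Big)$$
gradient evaluations. Thus rank of order $\sqrt k$ is as fast as full rank, whatever the size of the matrix. For full-rank Hessians, every rank-$r$ method loses a factor of order $n/r$ until it has made enough queries to learn the Hessian. Up to a factor $\log^5\kappa$, the accelerated upper bound needs only that the Hessian trace be at most $k$ times the smoothness constant. We also find the exact order of complexity for stochastic nonconvex problems with a fixed quadratic upper model of such trace, when $k$ is polynomially large. There the same rank penalty multiplies only the deterministic term.

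## 1. Introduction

Optimizer state takes a large share of the memory used to train a language model. A popular remedy confines each step to a small subspace, as in LoRA (Hu et al., 2022), GaLore (Zhao et al., 2024) and BAdam (Luo et al., 2024).

Zmushko et al. (2025) ask whether such updates can be optimal. Their method FRUGAL splits the gradient in two and takes a state-free step along the part that would otherwise be discarded. In pre-training it clearly beats the low-rank baselines, even with no state on the hidden linear layers. In fine-tuning, LoRA is about as good. Their convergence theorem concerns a mixture of SGD and momentum SGD, and gives no lower bound for low-rank methods.

The failure of one projection rule would not settle the question. A better rule might exist, and the discarded gradient can be stored for later use, as in LDAdam (Robert et al., 2024). We therefore restrict the rank of the update and nothing else. If $k$ is the effective dimension of the loss, defined in Section 5.1, the answer is governed by
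$$r_*=\min\{n,\lfloor\sqrt k\rfloor\},\qquad \Lambda=\lceil r_*/r\rceil .$$

**Contributions.**

- For convex quadratics with Hessian rank at most $k$ and $\kappa\ge\kappa_0$, we prove that the complexity of rank-$r$ methods is $\Theta(\min\{k,\Lambda\sqrt\kappa\log(1/\varepsilon)\})$. There is no logarithmic gap and no assumption on the dimension (Theorem 5.3).
- For quadratics whose Hessian has trace at most $kL$ and any rank, we give a rank-$r$ method that needs $O(\Lambda\sqrt\kappa\log^5\kappa\,\log(1/\varepsilon))$ steps (Theorem 5.4).
- For stochastic nonconvex problems with a smoothness matrix of trace at most $kL$, we prove that the complexity is $\Theta(\Lambda L\Delta/\varepsilon^2+L\Delta\sigma^2/\varepsilon^4)$ when $k$ is polynomially large. Once $r\ge2\lceil\sqrt k\rceil$, the upper bound needs no optimizer state (Theorem 5.5).
- We prove the lower bounds for any family of updates with bounded VC capacity, which includes blockwise and polynomially parametrized updates (Appendices B–D).

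## 2. Related work

**Low-rank training.** He et al. (2024) show that GaLore can fail under noise and that random projections restore convergence. Random and unbiased low-rank estimators are also studied by Hao et al. (2024), Pan et al. (2025) and Li et al. (2026). These results concern particular methods or estimators. Jang et al. (2024) find a square-root rank condition in a different question: linearized fine-tuning on $N$ examples has a solution of rank $O(\sqrt N)$, and LoRA of that rank has no spurious local minima.

**Compression and sketching.** Smoothness matrices are used to analyze compression by Safaryan et al. (2021). Omiya et al. (2026) use them for accelerated random-subspace methods, counting directional derivatives. In the lower bounds of Huang et al. (2022) an adversary picks the compressor, whereas here the method picks every update. Our estimator is an instance of the induced compressor of Horváth and Richtárik (2021), and its variance bound follows the deflation argument of Hutch++ (Meyer et al., 2021).

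**Oracle lower bounds.** Braverman et al. (2020) used Wishart matrices to obtain lower bounds for randomized linear solvers, and we use their posterior calculation. Dereziński et al. (2026) proved the bound $\Omega(\sqrt\kappa\log(1/\varepsilon))$ for unrestricted queries in large dimension; see also Shamir (2026). Meyer et al. (2025) treat Kronecker-structured queries for trace and norm estimation, assuming that the queries are well conditioned. To our knowledge, no earlier bound makes the cost of structured queries *multiply* the cost of conditioning. Our nonconvex instance builds on the hidden chains of Carmon et al. (2020) and Arjevani et al. (2023). Its masking of points far from the chain is related to the wall function of Bubeck et al. (2019).

## 3. Analysis and Motivation

### 3.1 SVD and random projections fail on different problems

Both examples below have Hessian rank $k=n$ and condition number one.

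First take $f(W)=\frac12\sum_i(W_{ii}-1)^2$. Every gradient is diagonal, so its singular vectors can be taken to be coordinate vectors. An update confined to the top $r$ left singular vectors then changes only $r$ rows. Halving the loss takes at least $k/(2r)$ steps.

Next take $f(W)=\frac12\|W^\top e_1-w\|^2$, where $w$ is a uniformly random unit vector. Suppose each update has the form $AR^\top$, with $R\in\mathbb R^{n\times r}$ drawn independently of $w$. After $t$ steps, the first row of $W$ lies in a subspace of dimension at most $tr$ that is independent of $w$. Halving the expected loss again takes at least $k/(2r)$ steps.

SVD fails when the singular values of the gradient are flat, and random projection fails when they are concentrated. Combining the two solves both examples to constant accuracy in $O(1+\sqrt k/r)$ steps.

### 3.2 Why the penalty is paid repeatedly

Any step can be applied as $\lceil n/r\rceil$ updates of rank $r$. This looks wasteful, since it ignores the gradients at the intermediate points. Counting ranks gives only the additive bound $n/r+\sqrt\kappa\log(1/\varepsilon)$, and only when the output must be an iterate. We show that the product is necessary. On a Wishart quadratic, *all* sequences of updates of total rank $cn$ together allow no more progress, up to a constant, than one gradient step.

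## 4. Low-Rank Updates with Gradient Splitting

**The estimator.** Let $G_s$ be a best rank-$s$ approximation of $G\in\mathbb R^{m\times n}$. Let $R\in\mathbb R^{n\times s}$ have fresh independent $N(0,1)$ entries. As in FRUGAL with SVD projection, we separate the leading part from the residual. We then sketch the residual:
$$\mathcal S_s(G)=G_s+\tfrac1s(G-G_s)RR^\top .$$
Unmarked norms and inner products are Euclidean (Frobenius).

**Lemma 4.1.** *The matrix $\mathcal S_s(G)$ has mean $G$ and rank at most $\min\{n,2s\}$. For every fixed matrix $X$,*
$$\mathbb E\langle X,\mathcal S_s(G)-G\rangle^2\le \frac{2}{s^2}\|X\|^2\|G\|^2 .$$

Summed over $k$ curved directions, the relative variance is $2k/s^2$. This is the source of the threshold $\sqrt k$. The directions need not be known.

**Algorithm 1 (split SGD).** Average $b$ stochastic gradients at $W^t$ to get $\tilde g^t$, and set
$$W^{t+1}=W^t-\eta\,\mathcal S_s(\tilde g^t).$$

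**Algorithm 2 (split Nesterov).** With $u^{-1}=g^{-1}=0$ and $g^t=\nabla f(W^t)$, set
$$u^t=\beta u^{t-1}-\tfrac1{2L}\big((1+\beta)g^t-\beta g^{t-1}\big),\qquad W^{t+1}=W^t+\mathcal S_s(u^t).$$

**Algorithm 3 (dyadic splitting, one stage of length $K=2^J$).** Given $\alpha\in[1,2)$, define $w_j$ by $\sum_jw_jz^j=(1-z)^{1-\alpha}$. For $t<K$, the binary expansion of $t$ partitions $\{0,\dots,t-1\}$ into a family $\mathcal I_t$ of dyadic intervals of decreasing lengths. Set
$$W^t=W^0+\sum_{I\in\mathcal I_t}Y_I,\qquad Y_I=\mathcal S_{s|I|}\Big(\sum_{j\in I}u^j\Big),\qquad u^t=-\frac1{2L}\sum_{j\le t}w_{t-j}\nabla f(W^j).$$
Each $Y_I$ is drawn once, when first needed.

The dyadic sums come from the binary mechanism (Dwork et al., 2010) and keep sketching errors from accumulating. The fractional momentum is a discrete form of Bode's (1945) ideal loop and damps every curvature scale.

In all three algorithms, a step of rank $\ell>r$ is carried out as $\lceil\ell/r\rceil$ consecutive updates.

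## 5. Theoretical Results

### 5.1 Notation and Preliminaries

Fix integers $1\le r\le n\le m$ and $1\le k\le mn$, and write $f^*=\inf f$. The letters $c,C$ denote positive absolute constants.

A *rank-$r$ method* makes $T$ oracle calls at points $W^0=0,W^1,\dots,W^{T-1}$ with $\operatorname{rank}(W^t-W^{t-1})\le r$. It outputs one of these points, $\widehat W$. Each call returns the function value and the whole gradient. The method knows the parameters of the problem class and may use any memory, computation and randomness.

Our lower bounds allow more. The output may be arbitrary, and $W^t$ may be any linear combination of earlier queries plus a matrix of rank at most $r$. This covers weight decay and extrapolation. A LoRA step with adapters of rank $r$ counts as an update of rank $2r$.

**Assumption 5.1 (quadratics).** We have $f(W)=f^*+\frac12\langle W-W^*,H(W-W^*)\rangle$. Here $H\succeq0$ is an operator on $\mathbb R^{m\times n}$ whose nonzero eigenvalues lie in $[L/\kappa,L]$.

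**Assumption 5.2 (stochastic nonconvex problems).**

1. The gradient $\nabla f$ is $L$-Lipschitz, and $f(0)-f^*\le\Delta$.
2. There is an unknown fixed operator $0\preceq A\preceq LI$ with $\operatorname{tr}A\le kL$ such that $f(W+U)\le f(W)+\langle\nabla f(W),U\rangle+\frac12\langle U,AU\rangle$ for all $W,U$.
3. In place of the gradient, the oracle returns a fresh unbiased estimate with variance at most $\sigma^2$.

For $k=mn$, item 2 follows from item 1.

### 5.2 Complexity on quadratics

**Theorem 5.3.** *There is an absolute constant $\kappa_0\ge 2$ such that the following holds for $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/2$. Consider all $f$ that satisfy Assumption 5.1 with $\operatorname{rank}H\le k$. The least $T$ for which some rank-$r$ method guarantees*
$$\Pr\big[f(\widehat W)-f^*\le\varepsilon\,(f(0)-f^*)\big]\ge2/3\tag{1}$$
*is*
$$\Theta\big(\min\{k,\ \Lambda\sqrt\kappa\log(1/\varepsilon)\}\big).$$

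The proof is in Appendices A.2 and C. Two cases are worth spelling out.

If $k=mn$, then $\Lambda=\lceil n/r\rceil$. Gradient descent with Chebyshev step sizes is full-rank and state-free, and needs $O(\sqrt\kappa\log(1/\varepsilon))$ steps. As long as the second term attains the minimum, it beats every rank-$r$ method by a factor $\Omega(n/r)$ in the worst case. No subspace rule or error feedback closes this gap.

In linearized least-squares fine-tuning on $N$ scalar targets, we can take $k\le N$. Rank $\lceil\sqrt N\rceil$ then matches full rank, however large the layer is. These two cases agree qualitatively with the pre-training and fine-tuning results of Zmushko et al.

The accelerated upper bound does not need exact low rank.

**Theorem 5.4.** *Let $\kappa\ge2$ and $0<\varepsilon\le1/2$, and let Assumption 5.1 hold with $\operatorname{tr}H\le kL$. Restarted Algorithm 3 is a rank-$r$ method that achieves (1) with*
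$$T=O\big(\Lambda\sqrt\kappa\,\log^5\kappa\,\log(1/\varepsilon)\big).$$

The proof is in Appendix A.3. By Theorem 5.3, this bound is optimal up to $\log^5\kappa$ whenever $\Lambda\sqrt\kappa\log(1/\varepsilon)\le k$. With $\mu=L/\kappa$ and $k=\lceil\operatorname{tr}H/L\rceil$, it is at most
$$\widetilde O\Big(\sqrt{L/\mu}+\tfrac1r\sqrt{\operatorname{tr}H/\mu}\Big).$$

### 5.3 Complexity on stochastic nonconvex problems

**Theorem 5.5.** *Let Assumption 5.2 hold, and let $\varepsilon^2\le cL\Delta$ for a small enough absolute constant $c$. Some rank-$r$ method guarantees $\mathbb E\|\nabla f(\widehat W)\|\le\varepsilon$ with*
$$T=O\Big(\Lambda\frac{L\Delta}{\varepsilon^2}+\frac{L\Delta\sigma^2}{\varepsilon^4}\Big).$$
*If $r\ge2\lceil\sqrt k\rceil$, Algorithm 1 attains this bound with $b=1$, and so with no optimizer state. If $k$ exceeds a fixed polynomial in $L\Delta/\varepsilon^2$ and $\sigma/\varepsilon$, every rank-$r$ method needs this many calls in the worst case, up to an absolute constant.*

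The proof is in Appendices A.4 and D. For such $k$ and with unlimited memory, low-rank updates lose only a constant factor exactly when $r\gtrsim r_*/(1+\sigma^2/\varepsilon^2)$.

## 6. Conclusion

For the classes studied here, the rank that an optimizer needs is set by the square root of the effective dimension. Above that threshold, splitting the gradient and sketching the residual recovers the full-rank rate, up to logarithms in Theorem 5.4. Below it, the deterministic cost grows like $1/r$ in the regimes of our lower bounds, and no amount of optimizer state prevents this.

## A. Convergence Theory

### A.1 Proof of Lemma 4.1

The rank and the mean are immediate. Put $M=X^\top(G-G_s)$, and let $R_j$ be the columns of $R$. Then
$$\langle X,\mathcal S_s(G)-G\rangle=\frac1s\sum_{j=1}^s\big(R_j^\top MR_j-\operatorname{tr}M\big).$$
The summands are independent and centered, with variance at most $2\|M\|^2$. Finally, $\|M\|^2\le\|X\|^2\|G-G_s\|_{\rm op}^2\le\|X\|^2\|G\|^2/s$. ∎

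### A.2 Upper bound in Theorem 5.3

**The bound $O(k)$.** Take $k$ steps $X_i=p_iq_i^\top$, with independent Gaussian vectors $p_i,q_i$. A fixed nonzero matrix is almost surely not orthogonal to $X_i$. So the projections of the $X_i$ almost surely span $\operatorname{range}H$, and $\operatorname{span}\{X_i\}$ contains a minimizer. Gradient differences reveal each $HX_i$, which determines $f$ on this span. Another $k$ rank-one steps reach the minimizer.

**The accelerated bound.** Here and in A.3, the index $i$ runs over orthonormal eigenvectors of $H$ with eigenvalues $\lambda_i>0$. Put $h_i=\lambda_i/(2L)\in[\frac1{2\kappa},\frac12]$. Let $y_i^t$ and $u_i^t$ be the coordinates of $W^t-W^*$ and $u^t$, and let $\Delta_0=f(W^0)-f^*$. Since $u^t\in\operatorname{range}H$,
$$\|u^t\|^2=\sum_i(u_i^t)^2,\qquad f(W^t)-f^*=L\sum_ih_i(y_i^t)^2 .$$

Run Algorithm 2 with $q=1/(2\sqrt\kappa)$, $\beta=\frac{1-q}{1+q}$ and $s=\lceil\sqrt{40k}\rceil$. Fix $h=h_i$, so that $q^2\le h/2$.

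Let $a_t$ be the scalar trajectory without sketching, started at $a_0=1$, and let $b_t=a_{t+1}-a_t$. Then $a_1=1-h(1+\beta)$ and $a_{t+1}=(1-h)((1+\beta)a_t-\beta a_{t-1})$ for $t\ge1$. Solving the recurrence gives $a_t=\operatorname{Re}[(1-\mathrm i\gamma)\zeta^t]$, where
$$\zeta=\frac{1-h+\mathrm i\sqrt{(1-h)(h-q^2)}}{1+q},\qquad\gamma=\frac{q-h}{\sqrt{(1-h)(h-q^2)}} .$$
We have $|\zeta|^2=\beta(1-h)$, $|1-\zeta|^2=h$ and $\gamma^2\le\frac{h/2}{h/4}=2$. Hence $ha_t^2$ and $b_t^2$ are both at most $3h|\zeta|^{2t}$. Moreover,
$$\sum_{t\ge0}(1-q)^{-t}\,3h|\zeta|^{2t}=\frac{3h(1+q)}{q+h}\le5\min\{1,h/q\}.\tag{2}$$

Put $\xi^0=W^0-W^*$ and $\xi^{t+1}=\mathcal S_s(u^t)-u^t$. By linearity,
$$y_i^t=\sum_{j\le t}a_{t-j}\xi_i^j,\qquad u_i^t=\sum_{j\le t}b_{t-j}\xi_i^j .$$
The $\xi^j$ with $j\ge1$ are martingale differences, so cross terms vanish in expectation. Lemma 4.1 gives $\mathbb E(\xi_i^{j+1})^2\le2s^{-2}\mathbb E\|u^j\|^2$. Define the finite sums
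$$\mathcal U=\sum_{t<K}(1-q)^{-t}\mathbb E\|u^t\|^2,\qquad\mathcal F=\frac1L\sum_{t<K}(1-q)^{-t}\mathbb E[f(W^t)-f^*].$$
Apply (2) and sum over the at most $k$ indices $i$:
$$\max\{\mathcal U,\mathcal F\}\le\frac{5\Delta_0}{qL}+\frac{10k}{s^2(1-q)}\,\mathcal U\le\frac{5\Delta_0}{qL}+\frac{\mathcal U}2 .$$
So $\mathcal F\le10\Delta_0/(qL)$. The weights sum to at least $(e^{qK}-1)/(2q)$, so the best iterate has expected gap at most $20\Delta_0/(e^{qK}-1)$. Markov's inequality gives (1) with $K=O(\sqrt\kappa\log(1/\varepsilon))$. Each step has rank at most $\min\{n,2s\}=O(r_*)$ and takes $O(\Lambda)$ updates. ∎

### A.3 Proof of Theorem 5.4

Put $\delta=1/\log_2(2\kappa)$ and $\alpha=2-\delta$. Let $K=2^J$ be the least power of two with $K\ge64\sqrt\kappa/\delta^2$, and let $s=\lceil4\sqrt{kJ}/\delta\rceil$.

**Lemma A.1.** *For $0<h\le1/2$ and $0<\delta\le1$, the function $D(z)=(1-z)^{2-\delta}+hz$ has no zero in $|z|\le1$. On $|z|=1$,*
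$$|D(z)|\ge\tfrac\delta2\max\{h,|1-z|^{2-\delta}\}.$$

*Proof.* By symmetry, take $z=e^{\mathrm i\varphi}$ with $0\le\varphi\le\pi$. Since $1-z=|1-z|e^{\mathrm i(\varphi-\pi)/2}$,
$$|D(z)|=\big|h-|1-z|^{2-\delta}e^{\mathrm i\delta(\pi-\varphi)/2}\big| .$$
If $\varphi\le\pi/2$, the angle in this formula has sine at least $\delta/2$, which gives the bound. If $\varphi\ge\pi/2$, the bound follows from $|1-z|^{2-\delta}\ge2h$.

So $D$ has no boundary zero for any $\delta\in(0,1]$. By the argument principle, the number of interior zeros does not depend on $\delta$. At $\delta=1$ the only zero is $1/(1-h)>1$. ∎

**Sketching error.** Define $\mathcal U$ and $\mathcal F$ as in A.2, with all weights equal to one. Write $W^t=W^0+\sum_{j<t}u^j+e^t$.

The errors $Y_I-\sum_{j\in I}u^j$ are martingale differences in the order in which they are drawn. Each appears in $e^t$ for $|I|$ consecutive values of $t$, and each $j$ lies in at most $J$ of the intervals. Lemma 4.1 and Cauchy–Schwarz give, for every $i$,
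$$\sum_{t<K}\mathbb E(e_i^t)^2\le\sum_I\frac{2}{s^2|I|}\,\mathbb E\Big\|\sum_{j\in I}u^j\Big\|^2\le\frac{2J}{s^2}\,\mathcal U.\tag{3}$$

**Response to the error.** Fix $i$ and drop the index. Continue the linear recursion past $K$ with $e^t=0$. The generating functions satisfy
$$\hat y=\frac{y^0+z\hat u}{1-z}+\hat e,\qquad\hat u=-h(1-z)^{1-\alpha}\hat y .$$
Thus $\sqrt h\,\hat y$ and $\hat u$ both have the form $\Psi(z)\,(y^0+(1-z)\hat e)$, with $\Psi=\sqrt h(1-z)^{\alpha-1}/D$ and $\Psi=-h/D$ respectively.

Put $\theta=h^{1/\alpha}$. The choice of $\delta$ gives $1/(2\sqrt\kappa)\le\sqrt{h/2}\le\theta\le\sqrt h$. By Lemma A.1, both functions $\Psi$ are analytic in the disk and continuous on its closure. On the circle they satisfy
$$|\Psi(z)|\le\frac{2\sqrt h}\delta\min\Big\{\frac1\theta,\frac1{|1-z|}\Big\}.$$
Since $|1-e^{\mathrm i\varphi}|\ge2|\varphi|/\pi$, the square of this minimum has mean at most $1/\theta$ over the circle. By Parseval's identity, both $\sum_th(y^t)^2$ and $\sum_t(u^t)^2$ are at most
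$$\frac{16\sqrt\kappa}{\delta^2}h(y^0)^2+\frac{8h}{\delta^2}\sum_t(e^t)^2 .$$
Sum over $i$, using (3) and $\sum_ih_i\le k/2$:
$$\max\{\mathcal U,\mathcal F\}\le\frac{16\sqrt\kappa\,\Delta_0}{\delta^2L}+\frac{8kJ}{\delta^2s^2}\,\mathcal U\le\frac{16\sqrt\kappa\,\Delta_0}{\delta^2L}+\frac{\mathcal U}2 .$$
So the best iterate of the stage has expected gap at most $L\mathcal F/K\le\Delta_0/2$.

**Cost.** There are $K/(2\ell)$ intervals of each of the $J$ lengths $\ell$. Each $Y_I$ has rank at most $2s\ell$ and is added and removed at most once. Every step also has rank at most $n$. A stage therefore takes at most
$$K\big(1+\min\{n,2sJ\}/r\big)=O(\Lambda\sqrt\kappa\log^5\kappa)$$
updates. Retracing them to the best iterate at most doubles this. After $\lceil\log_2(3/\varepsilon)\rceil$ stages, Markov's inequality gives (1). ∎

### A.4 Upper bound in Theorem 5.5

Take $s=\lceil\sqrt k\rceil$. Lemma 4.1, applied in an eigenbasis of $A$, gives
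$$\mathbb E\langle\mathcal S_s(G),A\,\mathcal S_s(G)\rangle\le(L+2\operatorname{tr}A/s^2)\|G\|^2\le3L\|G\|^2 .$$
For $\eta\le1/(3L)$, Algorithm 1 therefore satisfies
$$\mathbb Ef(W^{t+1})\le\mathbb Ef(W^t)-\frac\eta2\mathbb E\|\nabla f(W^t)\|^2+\frac{3L\eta^2\sigma^2}{2b}.$$
Summing over $t$,
$$\frac1K\sum_{t<K}\mathbb E\|\nabla f(W^t)\|^2\le\frac{2\Delta}{\eta K}+\frac{3L\eta\sigma^2}b .$$
Stop at a uniformly random $t<K$, where $K=\lceil4\Delta/(\eta\varepsilon^2)\rceil$.

For general $r$, take $\eta=1/(3L)$ and $b=1+\lceil2\sigma^2/\varepsilon^2\rceil$. This uses $O(K(b+\Lambda))$ calls. For $r\ge2s$, take instead $b=1$ and $\eta=\min\{1/(3L),\varepsilon^2/(6L\sigma^2)\}$. This uses at most $K$ calls. ∎

## B. Updates of Bounded Capacity

For a dictionary $\mathcal D\subset\mathbb R^d$, let $\mathcal D_s$ be the set of linear combinations of at most $s$ of its elements. We say that $\mathcal D$ has *capacity* $p\ge 1$ if, for all $s$, the class $\{a\mapsto\operatorname{sign}\langle a,y\rangle:y\in\mathcal D_s\}$ has VC dimension at most $ps$. Here $\operatorname{sign}0=1$.

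The *cost* of a query $x$ is the least $s$ with $x\in V+\mathcal D_s$, where $V$ is the span of the earlier queries. We consider methods with at most $T$ queries, total cost at most $\Gamma$, and arbitrary output. By stopping a method early, we may assume that these budgets hold on every input.

Signs of polynomials of degree $D$ in $\ell$ parameters have VC dimension at most $2\ell\log_2(12D)$ (Anthony and Bartlett, 1999, Theorem 8.3). So rank-one $a\times b$ matrices have capacity $10(a+b)$, and other polynomial parametrizations are covered in the same way. By Sauer's lemma, vectors supported in one block of a partition into blocks of size $b$ have capacity $O(b+\log d)$.

Write $w(\Omega)=\mathbb E\sup_{y\in\Omega}\langle g,y\rangle$ for $g\sim N(0,I_d)$, with $w(\emptyset)=0$.

**Lemma B.1.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $s=\lfloor c_0d/p\rfloor$, let $Q:\mathbb R^d\to\mathbb R^d$ be linear, and let $U$ be a subspace. The set $\Omega$ of unit vectors in $U+Q\mathcal D_s$ satisfies*
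$$w(\Omega)\le\sqrt{\dim U}+\sqrt d/20 .$$

The map $Q$ may be arbitrarily ill conditioned. This is why we need no assumption on the queries.

*Proof.* First let $U=0$, and let $Z$ be an independent $d\times d$ standard Gaussian matrix. For a unit vector $y$,
$$\mathbb E\,Z^\top\operatorname{sign}(Zy)=d\sqrt{2/\pi}\,y,$$
an identity familiar from one-bit sensing (Plan and Vershynin, 2013).

Fix $Z$ and apply Sauer's lemma to the rows of $ZQ$. The vector $\operatorname{sign}(Zy)$ takes at most $\Pi$ values on $\Omega$, where $\log\Pi\le c_0d\log(e/c_0)$. Now move the supremum inside the expectation over $Z$, and bound the maximum of $\Pi$ Gaussians:
$$w(\Omega)\le\frac{\sqrt{\pi/2}}{d}\;\mathbb E\|Z\|_{\rm op}\sqrt d\,\sqrt{2\log\Pi}\le2\sqrt{\pi\log\Pi}.$$
For small $c_0$, this is at most $\sqrt d/20$.

For general $U$, split $y=P_Uy+P_{U^\perp}y$. The first part contributes at most $\mathbb E\|P_Ug\|\le\sqrt{\dim U}$. The second has norm at most one and lies in the symmetric cone $P_{U^\perp}Q\mathcal D_s$, so the first case applies to it. ∎

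**Reduction from matrices.** Put $b=r_*$ and $a=\min\{m,\lfloor k/b\rfloor\}\ge b$, and let $d=ab$. If $a=\lfloor k/b\rfloor$, then $d\ge k/2$. Otherwise $b<n$, so $d\ge\lfloor\sqrt k\rfloor^2\ge k/4$. In both cases $k/4\le d\le k$.

Let the objective depend only on the top-left $a\times b$ corner of $W$. A quadratic of this kind has Hessian rank at most $k$. An $L$-smooth function of this kind satisfies item 2 of Assumption 5.2, with $A$ equal to $L$ times the projection onto the corner.

The corners of the queries of a rank-$r$ method have total cost at most $rT$ in the rank-one dictionary. That dictionary has $d/p\ge r_*/20$. Therefore, with $\Gamma=rT$ and any $K>0$,
$$\Big(T>\tfrac d{1000}\ \text{ or }\ \min\{T,\Gamma p/d\}\ge K\Big)\quad\Longrightarrow\quad T\ge c\min\{k,\Lambda K\}.\tag{4}$$

## C. Lower Bound for Quadratics

We use the following standard facts about a standard Gaussian matrix $Z\in\mathbb R^{N\times d}$ with $N\ge d$. We call the law of $Z^\top Z$ Wishart$(N,d)$.

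- **(F1)** The Schur complement of the first diagonal entry of $Z^\top Z$ is Wishart$(N-1,d-1)$ and is independent of the first column of $Z^\top Z$. For fixed $\rho\ne0$, the ratio $\|\rho\|^2/\rho^\top(Z^\top Z)^{-1}\rho$ has law $\chi^2_{N-d+1}$ (Muirhead, 1982, Section 3.2).
- **(F2)** For a fixed set $\Omega$ of unit vectors, $\inf_{y\in\Omega}\|Zy\|\ge\sqrt{N-1}-w(\Omega)-t$ with probability at least $1-e^{-t^2/2}$ (Gordon, 1988).
- **(F3)** We have $\Pr[\sigma_{\min}(Z)\le t(\sqrt N-\sqrt{d-1})]\le(Ct)^{N-d+1}+e^{-cN}$ (Rudelson and Vershynin, 2009). Also, $\Pr[\|Z\|_{\rm op}>3\sqrt N]\le e^{-N/2}$.

**Proposition C.1.** *Let $d$ and $\kappa$ exceed absolute constants, let $\varepsilon\le1/2$, and let $T\le d/1000$. Suppose a method achieves (1) on all quadratics on $\mathbb R^d$ with spectrum in $[L/\kappa,L]$. Then*
$$\min\{T,\Gamma p/d\}\ge c\sqrt\kappa\log(1/\varepsilon).$$

Together with (4), this proves the lower bound in Theorem 5.3. If $d$ is below the required constant, then $k$ is bounded and $T\ge1$ suffices.

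*Proof.* **The instance.** Put $\nu=\lceil C_1d/\sqrt\kappa\rceil$ and $N=d+\nu-1$, and let
$$f(x)=\tfrac12x^\top Hx-x_1,\qquad H\sim\text{Wishart}(N,d).$$
By rescaling, we may take $L=9N$. We fix $C_1$ first, and then take $d$ and $\kappa$ large enough that $\nu\le d/32$. Note that $\sqrt N-\sqrt{d-1}\ge\nu/(2\sqrt N)$. For large $C_1$, (F3) then places the spectrum of $H$ in $[L/\kappa,L]$ with probability at least $0.95$. From now on, condition on the random seed of the method.

**The posterior.** Queries that span $V$ reveal exactly $H|_V$. Let $S$ be the Schur complement of $H$ on $V^\perp$. Given the history,
$$S\sim\text{Wishart}(N-\dim V,\ d-\dim V).$$
This is the calculation of Braverman et al. (2020). To see it, note that a new direction $v\in V^\perp$ reveals exactly $Sv$. Rotate $v$ to the first coordinate, apply (F1), and use induction.

Let $x_V$ minimize $f$ on $V$, and put $\rho=-\nabla f(x_V)\in V^\perp$. The history determines $\rho$. For $y\in V^\perp$,
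$$\min_{v\in V}f(v+y)=f(x_V)-\langle\rho,y\rangle+\tfrac12y^\top Sy .\tag{5}$$
In particular, $\mathcal G(V):=2(f(x_V)-f^*)=\rho^\top S^{-1}\rho$.

**Phases.** Take $s$ from Lemma B.1. A phase begins with one query of any cost. It then includes the following queries for as long as their total cost is at most $s$. Treat the output as a final phase consisting of one query.

Each transition between query phases accounts for cost at least $s+1>c_0d/p$, and no cost is counted twice. So the number of phases is at most
$$J=1+\min\{T,\ 1+\lfloor\Gamma p/(c_0d)\rfloor\}\le d/500 .$$
Whether a query begins a phase is known before it is answered, so the posterior above is valid at the start of each phase.

**Progress in one phase.** Suppose a phase begins with span $V$ and query $x$, and ends with span $V'$. Let $P$ project onto $V^\perp$. Whatever the method does during the phase,
$$PV'\subset\mathbb R\,Px+P\mathcal D_s .$$
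This cone is fixed by the history before the phase. By Lemma B.1, its unit vectors have width at most $1+\sqrt d/20\le\sqrt d/10$.

Apply (F2) to $S$ with $t=\sqrt d/10$. With conditional probability at least $1-e^{-d/200}$, we have $y^\top Sy\ge d\|y\|^2/4$ on the whole cone. On this event, (5) gives
$$\mathcal G(V')\ge\mathcal G(V)-\frac{4\|\rho\|^2}d=\mathcal G(V)\Big(1-\frac{4X}d\Big),\qquad X=\frac{\|\rho\|^2}{\rho^\top S^{-1}\rho}.$$
If $\rho=0$, define $X$ using any unit vector of $V^\perp$ determined by the history.

By (F1), $X$ is conditionally $\chi^2_\nu$. Hence $\Pr[X>d/8]\le2^{\nu/2}e^{-d/32}\le e^{-d/50}$. When $X\le d/8$, we have $1-4X/d\ge e^{-8X/d}$.

**Conclusion.** By Markov's inequality, the variables $X$ of all phases sum to at most $10J\nu$ with probability at least $0.9$. The exceptional events of the phases have total probability at most $2Je^{-d/200}\le0.05$. So with probability at least $0.8$, the instance is admissible and the output $\hat x$ satisfies
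$$f(\hat x)-f^*\ge e^{-80J\nu/d}\,(f(0)-f^*).$$
The guarantee (1) therefore forces
$$\log\frac1\varepsilon\le\frac{80J\nu}d\le\frac{80C_1J}{\sqrt\kappa}+0.16 .$$
Thus $J\ge\sqrt\kappa\log(1/\varepsilon)/(160C_1)$, which is at least $4$ for large $\kappa$. Finally, $\min\{T,\Gamma p/(c_0d)\}\ge J-2\ge J/2$. ∎

## D. Lower Bound for Nonconvex Problems

We construct a function that forces a method to visit $K$ small balls in order. Each move between consecutive balls is in a fresh random direction, and so is expensive.

### D.1 The construction

Fix three scalar functions:

- $\chi:\mathbb R\to[0,1]$ is smooth, equals $1$ on $(-\infty,\frac12]$, and vanishes on $[1,\infty)$.
- $b$ is smooth, equals $-t$ on $[-2,2]$, and vanishes outside $[-\frac52,\frac52]$.
- $a(0)=0$ and $a'(t)=2\operatorname{sign}(t-4)\operatorname{dist}(t,E)$, where $E=[-1,1]\cup\{4\}$. Then $a=0$ on $[-1,1]$, $a\ge-\frac92$, and $a'$ is $2$-Lipschitz.

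Let $v_1,\dots,v_K\in\mathbb R^d$ be orthonormal. Write $y_j=\langle v_j,x\rangle$, and let $x_\perp$ be the component of $x$ orthogonal to all the $v_j$. For $\tau\in(0,1)$, put $\psi(t)=t^2-(|t|-\tau)_+^2$, so that $\psi\ge0$ and $|\psi'|\le2\tau$. Define
$$q(x)=\|x\|^2-\sum_j(|y_j|-\tau)_+^2=\|x_\perp\|^2+\sum_j\psi(y_j),$$
$$Q_i(x)=q(x)+\sum_{j<i}(y_j-4)^2,\qquad B(x)=\sum_{i=1}^K\chi(Q_i(x))\,b(y_i).$$

The $i$-th term of $B$ is supported in $\{x: y_j\ge3\ \forall j<i,\ |y_i|\le\frac52\}$. These closed sets are pairwise disjoint. Each $Q_i$ is nonnegative with a $4$-Lipschitz gradient, so $\|\nabla Q_i\|^2\le8Q_i$. Consequently $|B|$, $\|\nabla B\|$ and the Lipschitz constant of $\nabla B$ are bounded by an absolute constant $M\ge1$, whatever $K$ and $\tau$ are.

Set $\eta=1/(10M)$, $\tau=\eta/(100K)$ and $R=C_2\sqrt K$, and define
$$F=q+\sum_ja(y_j)+\eta B,\qquad\Phi=F-\|x\|^2,\qquad f=\|x\|^2+\chi(\|x\|^2/R^2)\,\Phi .$$

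**Lemma D.1.** *For a large absolute constant $C_2$, the gradient of $f$ is $\ell$-Lipschitz for an absolute constant $\ell$, and $f(0)-f^*\le5K$. If $|y_K|<\tau$ or $\|x\|\ge R$, then $\|\nabla f(x)\|>\eta/2$.*

*Proof.* The derivative of $a(t)-(|t|-\tau)_+^2$ is at most $8$ in absolute value. So $\|\nabla\Phi\|\le9\sqrt K$ and $|\Phi(x)|\le9\sqrt K\|x\|$. The gradient $\nabla\Phi$ is also $O(1)$-Lipschitz. The product rule gives the smoothness claim. The bound on the gap follows from $f(0)=0$ and $F\ge-5K$.

The gradient of $\chi(\|x\|^2/R^2)\Phi$ has norm at most $9\sqrt K(1+2\|\chi'\|_\infty)$. For large $C_2$, this gives $\|\nabla f\|\ge1$ on $\|x\|\ge R/\sqrt2$.

Inside that ball, $f=F$. Suppose there that $|y_K|<\tau$ and $\|\nabla F\|\le\eta/2$. Then
$$\Big\|2x_\perp+\sum_ja'(y_j)v_j\Big\|\le\frac\eta2+\eta M+2\tau\sqrt K\le0.2 .$$
So $\|x_\perp\|^2+\sum_j\operatorname{dist}(y_j,E)^2\le0.01$.

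Let $i$ be the first index with $|y_i|\le1.1$. All earlier coordinates are within $0.1$ of $4$, and $Q_i\le0.01+8.2\tau K<\frac12$. Hence $B=-y_i$ near $x$, and
$$\langle\nabla F,v_i\rangle=\psi'(y_i)+a'(y_i)-\eta\le2\tau-\eta<-\eta/2 .$$
This is a contradiction. ∎

Let $f_j$ be the same construction using only $v_1,\dots,v_j$, with $\tau$ and $R$ unchanged. Put $z_j=4(v_1+\dots+v_j)$ and $z_0=0$.

**Lemma D.2.** *Let $j<K$ and $\|x-z_j\|>1$. Suppose that $\|x\|\ge R$, or that $|y_i|<\tau$ for all $i>j$. Then $f$ and $f_j$ have the same value and gradient at $x$.*

*Proof.* The first case is immediate. In the second, near $x$, the coordinates $i>j$ contribute nothing to $q-\|x\|^2$ or to $\sum_ia(y_i)$. Also, $Q_{j+1}\ge\|x-z_j\|^2>1$, and $Q_i\ge(y_{j+1}-4)^2>1$ for $i>j+1$. So the corresponding terms of $B$ vanish near $x$. ∎

### D.2 The cost of following the chain

**Proposition D.3.** *Let $K\ge2$, $d\ge CK^3\log K$ and $T\le d/1000$, and let the frame $(v_j)$ be uniformly random. Suppose that $T<K$ or $\Gamma\le(K-1)c_0d/p$. Then the output satisfies $\|\nabla f(\hat x)\|>\eta/2$ with probability at least $0.8$.*

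*Proof.* Fix the seed and consider an auxiliary run with a counter $j$, initially $0$. At a query $x$, first raise $j$ by one if $\|x-z_j\|\le1$, and then answer using $f_j$. Stop if $j=K$.

Since $\|z_j-z_{j-1}\|=4$, the updated counter always satisfies $\|x-z_j\|>1$. The history depends only on $v_1,\dots,v_j$. Given these vectors, the remaining ones form a uniform frame in their orthogonal complement.

*Undiscovered directions stay hidden.* Let $\mathcal E_1$ be the event that every query or output of norm less than $R$ has $|y_i|<\tau$ for all $i$ above the current counter. Concentration on the sphere gives
$$\Pr[\mathcal E_1^c]\le2(T+1)K\exp\Big(-\frac{(d-K)\tau^2}{2R^2}\Big)\le0.1,$$
because $\tau^2/R^2$ is of order $K^{-3}$.

*Discovered directions are expensive.* Suppose a query $x$ raises the counter to $j$. Let $V$ be the span of the queries up to and including $x$, and let $\Omega$ be the set of unit vectors in $V+\mathcal D_s$. Conditionally on the past, $v_j$ has the law of $Pg/\|Pg\|$, where $P$ projects away from $v_1,\dots,v_{j-1}$.

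By Jensen's inequality and Lemma B.1,
$$\mathbb E\sup_{y\in\Omega}\langle y,Pg\rangle\le w(\Omega)\le\sqrt d/10 .$$
By Gaussian concentration, the supremum is at most $\sqrt d/5$ and $\|Pg\|\ge\sqrt d/2$, except with probability $2e^{-cd}$. So, on an event $\mathcal E_2$ of probability at least $0.9$, we have $\sup_{y\in\Omega}\langle y,v_j\rangle\le0.4$ at every increase of the counter.

If a later query $x'$ raises the counter to $j+1$, then $\|x'-x-4v_j\|\le2$. The cosine between $x'-x$ and $v_j$ is thus at least $\sqrt3/2$. On $\mathcal E_2$, this implies $x'\notin V+\mathcal D_s$. The queries after $x$, up to and including $x'$, therefore cost at least $s+1>c_0d/p$.

Under either budget condition, the counter stays below $K$ on $\mathcal E_2$. On $\mathcal E_1\cap\mathcal E_2$, Lemma D.2 shows by induction that the auxiliary run equals the true run. Lemma D.1 then applies to the output. ∎

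### D.3 Lower bound in Theorem 5.5

Use a noiseless oracle for $(L\lambda^2/\ell)f(x/\lambda)$, where
$$\lambda=\frac{4\ell\varepsilon}{\eta L},\qquad K=\Big\lfloor\frac{\eta^2L\Delta}{80\,\ell\,\varepsilon^2}\Big\rfloor\ge2 .$$
This function is $L$-smooth and has initial gap at most $\Delta$. In the situation of Proposition D.3, its expected gradient norm at the output is at least $1.6\varepsilon$. So a successful method has $T>d/1000$ or $\min\{T,\Gamma p/d\}\ge cK$. For $k\ge CK^3\log K$ we have $\Lambda K\le k$, and (4) gives $T\ge c\Lambda L\Delta/\varepsilon^2$.

For the other term, we use Arjevani et al. (2023, Theorem 3). For $\varepsilon^2\le cL\Delta$, every randomized method needs $\Omega(L\Delta\sigma^2/\varepsilon^4)$ calls to reach expected gradient norm $\varepsilon$ on some problem satisfying items 1 and 3 of Assumption 5.2. The dimension of that problem is polynomial in $L\Delta/\varepsilon^2$ and $\sigma/\varepsilon$. Placing it on at most $k$ coordinates makes item 2 hold as well. The larger of the two bounds is at least half their sum. ∎

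## E. Limitations

The results concern worst-case oracle complexity in Euclidean geometry, and do not analyze Adam or signSGD. The lower-bound constants are not optimized, so they give no numerical prediction at a density such as $r/n=1/4$. Our algorithms compute a truncated SVD at each step, and the accelerated ones keep full-size buffers. Their guarantees are proved only for quadratics. We do not know whether the factor $\log^5\kappa$ in Theorem 5.4 can be removed.
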